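# Joint Network Topology and Dynamics Recovery without Sparsity: The Minimax Number of Noisy Stationary Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many perturbed stationary points are needed to learn a nonlinear network well enough to predict its behavior in every state. The graph may be dense, each edge may follow its own unknown law, and the data are noisy. The cost is governed by $d$, the largest number of *non-reciprocal* links at a node. For $N$ nodes with analytic laws of bounded mean square strength, accuracy $\epsilon$ and noise level $\sigma\ge\epsilon$, we prove that the minimax number of stationary points is $(\sigma^2/\epsilon^2)\min\{N,\epsilon^{-2}+d^2\}$, up to logarithmic factors. At fixed accuracy and noise, every undirected network in this class can thus be learned from polylogarithmically many stationary points, with no sparsity and no dynamics template. The same holds for Hölder continuous laws. The method alternates convex regression with a noise-tolerant search for states on which the current model is wrong. Such adaptivity is unavoidable, as designs fixed in advance need order $\sigma^2N/\epsilon^2$ experiments.**

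***Index Terms*—network identification, stationary points, reciprocity, experiment design, minimax rates**

## I. Introduction

A model of a biological or social network is useful to the extent that it predicts experiments that have not been performed. Stationary points are attractive data for building such a model, since no transients have to be recorded. However, each one costs an experiment, and the number $K$ of experiments is usually far below the number $N$ of nodes.

Wai, Scaglione, Barzel and Leshem [1] proposed to recover both the topology and the dynamics from such rank deficient data. They rely on two kinds of side information: the graph is *sparse*, and the interactions follow a *parametric template*. Their guarantees take $K$ proportional to the degree, and assume exact data, known and nearly linear dynamics, and a random expander structure. This leaves open which side information is really needed.

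We show that neither the template nor a sparse graph is necessary. Only the set of non-reciprocal links has to be sparse. This may be surprising. In a dense network each edge has weight of order $1/N$, far below the noise, and the data span a vanishing fraction of the state space. Nevertheless, we learn a model that is accurate at *all* states. The reason is that in a reciprocal network, feeding the prediction error back as the next perturbation amplifies whatever the model has missed.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\odot$ for the entrywise product. For $\boldsymbol X\in\mathbb R^{N\times N}$, the normalized cut norm is
$$\|\boldsymbol X\|_\square:=\frac1N\max_{\|\boldsymbol x\|_\infty,\|\boldsymbol y\|_\infty\le1}\boldsymbol y^\top\boldsymbol X\boldsymbol x .$$
Each occurrence of $\boldsymbol\xi$ denotes a fresh $\mathcal N(\boldsymbol0,\boldsymbol I)$ vector, and $c,C$ are positive absolute constants. The symbols $\tilde{\mathcal O},\tilde\Theta$ hide powers of logarithms of $N$, the inverse accuracy, the inverse failure probability, and the degree $n$ defined below. Throughout, $N\ge3$.

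### A. Prior Work

One line of work reconstructs networks from their responses to driving, including feedback that holds the network at a chosen state [2], [3]. The methods in [1], [3], [4] use sparsity to obtain $K\ll N$. Identifiability of nonlinear networks with a known graph is studied in [5], [6], where the input-output map is given exactly.

A second line of work learns a matrix from matrix-vector products. The closest result is due to Jambulapati et al. [7], whose framework recovers a spectral approximation of a graph Laplacian from polylogarithmically many products. Their guarantee is multiplicative, but the model is linear and symmetric and the products are noiseless. General matrix families are treated in the Frobenius norm in [8], and the obstacles that arise without access to the transpose are studied in [9]. For noisy regression over an $\ell_1$ ball, about $\sigma^2\epsilon^{-4}$ random inputs give accuracy $\epsilon$ on *typical* inputs [10]. Our result shows that reciprocity gives accuracy on *all* inputs at essentially that price, even with unknown nonlinear laws.

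Several of our tools have precedents. Alternating a learner with a search for cut norm violations appears in [11], [12], and our progress measure is that of $p$-norm learning algorithms [13]. Power iteration has been used to design inputs in impedance tomography [14], and analyzed under noise in [15]. Certifying a cut norm by diagonal scaling is the Grothendieck factorization [16]. Our pre-processing uses debiasing as in [17], and one of our lower bounds is modeled on those for sparse covariance estimation [18]. The main new tool is Lemma 3, which shows that a power iteration keeps its growth when its coordinates are progressively damped. This lets us run it with bounded inputs under constant noise.

### B. Contributions and Organization

We give a recovery method for general pairwise dynamics, bound the number of experiments it uses, and prove lower bounds that match up to logarithmic factors. Section II describes the model and Section III the method. Section IV states the results and proves the upper bound. Section V proves the lower bounds.

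## II. Our Model

The state $\boldsymbol x\in[-1,1]^N$ evolves according to
$$\dot x_i=F_i(\boldsymbol x):=g_i(x_i)+\sum_{j\ne i}h_{ij}(x_i,x_j),\qquad i=1,\dots,N. \tag{1}$$
All the functions $g_i,h_{ij}$ are unknown, and an absent edge has $h_{ij}=0$. The model of [1] is the case $h_{ij}=A_{ij}h(\cdot,\cdot;\boldsymbol\theta_i)$.

**Assumption 1 (Strength).** *There are unknown numbers $A_{ij}\ge0$ with $|h_{ij}|\le A_{ij}$, $|g_i|\le A_{ii}$ and $\frac1N\sum_i(\sum_jA_{ij})^2\le1$.*

This fixes the unit of time. It allows complete graphs with weights $1/N$, as well as hubs with strength of order $\sqrt N$.

**Assumption 2 (Regularity).** *There is a known sequence $\omega_n=o(1/\log^2n)$ such that, for each $n\ge1$, every $h_{ij}$ (resp. $g_i$) is uniformly within $\omega_nA_{ij}$ (resp. $\omega_nA_{ii}$) of a polynomial of total degree at most $n$.*

We call the class *analytic* if $\omega_n$ decays geometrically. Laws of Hölder smoothness $s>0$ have $\omega_n=\mathcal O(n^{-s})$. Put $L_n:=1+\frac2\pi\log(n+1)$. Given an accuracy $\epsilon$, we let $n$ be the least positive integer with
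$$L_n^2\,\omega_n\le\epsilon/16. \tag{2}$$
Thus $n=\mathcal O(\log(1/\epsilon))$ for analytic laws, and $n=\tilde{\mathcal O}(\epsilon^{-1/s})$ for Hölder laws.

**Assumption 3 (Non-reciprocity).** *For a known integer $0\le d<N$ and every $i$, at most $d$ nodes $j$ have $h_{ij}\ne h_{ji}$ as functions.*

Undirected networks have $d=0$, whatever their density. A sparse directed network satisfies the assumption with $d$ equal to its largest number of neighbors.

**Example 1 (Gene Dynamics).** *The laws $h_{ij}(x,y)\propto y^{\gamma_{ij}}/(1+\delta_{ij}y^{\gamma_{ij}})$, with positive parameters in a compact set, are covered after rescaling the expression range. They are analytic if this range stays away from zero, and Hölder otherwise.*

**Example 2 (Opinion Dynamics).** *The laws $h_{ij}(x,y)\propto\mu_{ij}(|y-x|)(y-x)$ are covered for arbitrary uniformly Lipschitz functions $\mu_{ij}$ with $\mu_{ij}(0)=1$. This includes the DeGroot and sigmoid models of [1].*

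### A. Perturbation Model

We use the dynamics perturbations of [1], in which a control $u_i(t)$ is added to (1) and its steady value is recorded. We also allow an unknown disturbance $\sigma\boldsymbol\xi$, constant in time and drawn afresh in each experiment, with $\sigma\ge0$ known. The experimenter picks a target $\boldsymbol z\in[-1,1]^N$ and applies local feedback:
$$\dot{\boldsymbol x}=\boldsymbol F(\boldsymbol x)+\sigma\boldsymbol\xi+\boldsymbol u,\qquad \boldsymbol u(t)=2\beta(\boldsymbol z-\boldsymbol x(t))+\beta^2\!\int_0^t(\boldsymbol z-\boldsymbol x(s))\,ds .$$
The only stationary state is $\boldsymbol x=\boldsymbol z$, so one experiment returns
$$-\boldsymbol u(\infty)=\boldsymbol F(\boldsymbol z)+\sigma\boldsymbol\xi. \tag{3}$$
As in [1], convergence is assumed. It holds for large $\beta$ when $\boldsymbol F$ is globally Lipschitz, since the rescaled closed loop is a Lipschitz perturbation of $\beta$ times a fixed Hurwitz system. Targets may depend on earlier outcomes. Corollary 3 treats constant inputs without feedback.

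## III. Joint Network Topology and Dynamics Recovery Problem

We seek a model $\hat{\boldsymbol F}$ of the form (1) such that
$$\sup_{\boldsymbol x\in[-1,1]^N}\ \frac1N\|\hat{\boldsymbol F}(\boldsymbol x)-\boldsymbol F(\boldsymbol x)\|_1\le\epsilon. \tag{4}$$
A function of $x_i$ can be moved between $h_{ij}$ and $g_i$ without changing (1). We remove this ambiguity by writing $F_i=\bar g_i(x_i)+\sum_j\phi_{ij}(x_i,x_j)$, where
$$\bar g_i(a):=F_i(a\boldsymbol1),\qquad\phi_{ij}(a,b):=h_{ij}(a,b)-h_{ij}(a,a),\qquad\phi_{ii}:=0 .$$
The topology is carried by the matrices $\boldsymbol H(a,b):=[\phi_{ij}(a,b)]_{ij}$. If all edges share one law, these are multiples of the weighted adjacency matrix.

Section IV-A reduces the task to the following matrix problem. An unknown $\boldsymbol M\in\mathbb R^{N\times N}$ with rows $\boldsymbol m_i$ satisfies
$$\frac1N\sum_i\|\boldsymbol m_i\|_1^2\le1,\qquad\boldsymbol M-\boldsymbol M^\top\text{ has at most $d$ non-zeros per row}. \tag{5}$$
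A *query* $\boldsymbol v$ returns $\boldsymbol M\boldsymbol v+\tau\boldsymbol\xi$. We want cut norm accuracy $\eta$ with failure probability $\delta$, where $\eta,\delta\in(0,1/2)$, using queries with small entries. Set
$$\Lambda=C_0\sqrt{\log\tfrac N{\eta\delta}},\quad T=\lceil\log_2N\rceil+1,\quad\theta=\frac\eta{9T},\quad\gamma=\frac1{20T\Lambda},$$
$$P=\Big\lceil\frac{400\Lambda^2}{\theta^2}+\frac{C_1dT\Lambda^4}\theta\Big\rceil,\quad\tau=P^{-1/2},\quad q=1+\frac1{\log N},$$
where $C_0,C_1$ are large absolute constants. Note that $\tau\Lambda\le\theta/20$.

Given a set $\mathcal D$ of query-answer pairs, its *fit* is the matrix $\hat{\boldsymbol M}$ with rows
$$\hat{\boldsymbol m}_i=\arg\min_{\boldsymbol m}\ \|\boldsymbol m\|_q\quad\text{s.t.}\quad|\boldsymbol m^\top\boldsymbol v-o_i|\le\tau\Lambda\ \ \text{for all }(\boldsymbol v,\boldsymbol o)\in\mathcal D. \tag{6}$$
Since $\|\boldsymbol m\|_q\le\|\boldsymbol m\|_1\le e\|\boldsymbol m\|_q$, this is essentially the $\ell_1$ regression used in [1]. The difference lies in the choice of experiments.

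---
**Algorithm 1** Adaptive recovery of $\boldsymbol M$.

1. Run the pre-processing of Appendix B. It makes $2P$ queries and returns an antisymmetric matrix $\hat{\boldsymbol B}$ and a positive diagonal matrix $\boldsymbol D_0$. Set $\mathcal D=\emptyset$.
2. Compute the fit $\hat{\boldsymbol M}$ of $\mathcal D$ and put $\bar{\boldsymbol M}=\frac12(\hat{\boldsymbol M}+\hat{\boldsymbol M}^\top)+\hat{\boldsymbol B}$. The residual $\boldsymbol\Delta:=\boldsymbol M-\bar{\boldsymbol M}$ can be queried by subtracting $\bar{\boldsymbol M}\boldsymbol v$ from each answer.
3. **For** stages $k=1,\dots,T$:
   - (a) Run $\lceil\Lambda^2\rceil$ fresh independent chains
   $$\boldsymbol v_0\sim\mathcal N(\boldsymbol0,\boldsymbol I),\qquad\boldsymbol r_j=\boldsymbol\Delta\boldsymbol v_{j-1}+\tau\boldsymbol\xi\ \ (1\le j\le k),\qquad\boldsymbol v_j=\boldsymbol D_j^{-1}\boldsymbol r_j\ \ (1\le j<k).$$
   - (b) If some chain has $\|\boldsymbol r_k\|_1>\theta N$, query $\boldsymbol M$ at its $\boldsymbol v_{k-1}$ and at $\Lambda\,\mathrm{sign}(\boldsymbol r_k)$. Add both pairs to $\mathcal D$ and **restart** from line 2.
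   - (c) Otherwise set $\boldsymbol D_k=\boldsymbol D_{k-1}+2\,\mathrm{Diag}(\text{average of }|\boldsymbol r_k|\text{ over the chains})$.
4. **Output** $\bar{\boldsymbol M}$.
---

**Proposition 1.** *Under (5), with probability at least $1-\delta$, Algorithm 1 stops after $\tilde{\mathcal O}(\eta^{-2}+d/\eta)$ queries, all with $\|\boldsymbol v\|_\infty\le\Lambda$, and $\|\boldsymbol M-\bar{\boldsymbol M}\|_\square\le\eta$.*

The proof is given in Section IV-C.

## IV. Recoverability of the Topology and Dynamics

Let $\kappa:=\epsilon^{-2}+d/\epsilon$. Our main result is as follows.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. Under Assumptions 1–3, there is a procedure that uses*
$$K=\tilde{\mathcal O}\Big(n^{10}\min\big\{\kappa+\sigma^2\kappa^2,\ N+\sigma^2N/\epsilon^2\big\}\Big) \tag{7}$$
*experiments and, with probability at least $1-\delta$, returns a model satisfying (4) and*
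$$\|\hat{\boldsymbol H}(a,b)-\boldsymbol H(a,b)\|_\square\le\epsilon\quad\text{for all }a,b\in[-1,1]. \tag{8}$$
*Each target takes at most two distinct values. The computation consists of $\mathrm{poly}(N,K)$ arithmetic operations and convex programs of the form (6).*

The converse holds even for linear laws and arbitrary targets.

**Theorem 2.** *Let $N\ge C$ and $\epsilon\le c$. Suppose a procedure uses at most $K$ experiments and achieves (4) with probability at least $9/10$ for every linear network satisfying Assumptions 1 and 3. Then:*

- **(a)** $K\ge c\,(1+\sigma^2/\epsilon^2)\min\{N,\epsilon^{-2}\}$;
- **(b)** $K\ge d/2$;
- **(c)** $K\ge c\,(\sigma^2/\epsilon^2)\min\{N,d^2\}$, *provided that $d\ge C\log N$;*
- **(d)** $K\ge c\,\sigma^2N/\epsilon^2$ *if the targets are chosen in advance, even when $d=0$.*

**Corollary 1.** *For an analytic class with $N\ge C$, $\epsilon\le c$ and $\sigma\ge\epsilon$, the minimax number of experiments is*
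$$K^\star=\tilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}\min\big\{N,\ \epsilon^{-2}+d^2\big\}\Big). \tag{9}$$
*If instead $\sigma<\epsilon$ and $d\le1/\epsilon$, then $K^\star=\tilde\Theta(\min\{N,\epsilon^{-2}\})$.*

Indeed, $\kappa^2\le2\epsilon^{-2}(\epsilon^{-2}+d^2)$, and the noise terms dominate (7) when $\sigma\ge\epsilon$. Parts (a) and (c) give the matching lower bound, and (a) alone suffices when $d<C\log N$. The second claim follows from $\kappa\le2\epsilon^{-2}$ and part (a).

Thus unknown analytic laws cost only logarithmic factors more than linear ones. In (9), non-reciprocity is free up to $d\approx1/\epsilon$, and it removes all savings at $d\approx\sqrt N$. The next two corollaries, proved in Appendix C, describe what the model predicts and when feedback can be avoided.

**Corollary 2.** *Suppose (4) and (8) hold.*

- **(a)** *The total weight of $\boldsymbol H(a,b)$ between any two node sets is recovered within $\epsilon N$. If its non-zero entries have magnitude at least $w$, thresholding $|\hat{\boldsymbol H}(a,b)|$ at $w/2$ recovers the exact support of all but a fraction $3\epsilon/w$ of its rows.*
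- **(b)** *Let $\boldsymbol U(\boldsymbol x)$ be any perturbation such that $\boldsymbol F+\boldsymbol U$ is $C^1$, with a Jacobian obeying $J_{jj}+\sum_{i\ne j}|J_{ij}|\le-\lambda<0$ for all $j$ on the cube. Let $\boldsymbol x,\hat{\boldsymbol x}$ be stationary points of $\boldsymbol F+\boldsymbol U$ and $\hat{\boldsymbol F}+\boldsymbol U$ in the cube, or trajectories in the cube from a common initial state. Then $\frac1N\|\boldsymbol x-\hat{\boldsymbol x}\|_1\le\epsilon/\lambda$ at all times. This remains true if any set of nodes is held at fixed values, as in a knockout.*

**Corollary 3.** *Suppose also that $\sigma=0$, and that on $\mathbb R^N$ the field $\boldsymbol F$ is $L_F$-Lipschitz with $\langle\boldsymbol F(\boldsymbol x)-\boldsymbol F(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle\le-\lambda\|\boldsymbol x-\boldsymbol y\|^2$, for known $L_F,\lambda>0$. Then (4) and (8) can be achieved with probability $1-\delta$ from the stationary points of $\tilde{\mathcal O}((L_F/\lambda)^2n^{10}\kappa)$ constant inputs.*

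**Roadmap of Analysis.** Step 1 shows that two-valued targets simulate queries to pieces of $\boldsymbol H(a,b)$. Step 2 shows that if the chains find no large residual, then no bounded input has one. Step 3 bounds the number of restarts and interpolates between the levels $a,b$.

**Remark 1.** *The experiments actuate every node, as do the stubborn agents in [1, Theorem 2]. The noise enters the steady state equations, and we do not treat errors in the state sensors. The logarithmic powers in (7) are large and have not been optimized. When $\sigma<\epsilon$ and $d>1/\epsilon$, our upper and lower bounds do not match in general.*

### A. Step 1: Problem Reduction

Label the nodes by distinct strings of $\ell:=\lceil\log_2N\rceil$ bits. For $1\le p\le\ell$, let $\boldsymbol H^p(a,b)$ keep the entries $(i,j)$ of $\boldsymbol H(a,b)$ whose labels differ in bit $p$, with zeros elsewhere. By Assumptions 1 and 3, $\boldsymbol M=\frac12\boldsymbol H^p(a,b)$ satisfies (5).

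**Lemma 1.** *Let $\boldsymbol M=\frac12\boldsymbol H^p(a,b)$, $\|\boldsymbol v\|_\infty\le\Lambda$ and $\tau,\zeta\in(0,1)$. From $\mathcal O\big((1+\Lambda^2\sigma^2/\tau^2)\log\frac{N\Lambda}{\tau\zeta}\big)$ experiments with targets in $\{a,b\}^N$, one can form a vector whose law is within total variation distance $\zeta$ of that of $\boldsymbol M\boldsymbol v+\tau\boldsymbol\xi$.*

The proof is in Appendix A. To reassemble the pieces, let $Q^p_{ij}=1$ if the labels of $i$ and $j$ agree in their first $p$ bits, and $Q^p_{ij}=0$ otherwise. Sorting pairs by their first differing bit gives
$$\boldsymbol H=\sum_{p=1}^\ell(\boldsymbol Q^{p-1}-\boldsymbol Q^p)\odot\boldsymbol H^p. \tag{10}$$
We have $\boldsymbol Q^p=\mathbb E[\boldsymbol s\boldsymbol s^\top]$, where $\boldsymbol s$ assigns an independent random sign to each prefix of length $p$. Hence $\|\boldsymbol Q^p\odot\boldsymbol X\|_\square\le\|\boldsymbol X\|_\square$ for every $\boldsymbol X$. If each $\frac12\boldsymbol H^p$ is estimated within $\eta$, substitution in (10) therefore gives a matrix $\hat{\boldsymbol H}$ with zero diagonal and
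$$\|\hat{\boldsymbol H}-\boldsymbol H\|_\square\le4\ell\eta. \tag{11}$$

### B. Step 2: A Certificate from Damped Power Iteration

The pre-processing makes the residual nearly symmetric. Put $\boldsymbol B:=\frac12(\boldsymbol M-\boldsymbol M^\top)$ and $\boldsymbol E:=\boldsymbol B-\hat{\boldsymbol B}$. Then $\boldsymbol E$ is the antisymmetric part of $\boldsymbol\Delta$ throughout Algorithm 1.

**Lemma 2.** *With probability at least $1-CN(N+P)e^{-c\Lambda^2}$,*
$$\boldsymbol D_0\succeq\theta\boldsymbol I,\qquad\mathrm{Tr}\,\boldsymbol D_0=2\theta N,\qquad\|\boldsymbol D_0^{-1/2}\boldsymbol E\boldsymbol D_0^{-1/2}\|\le\gamma. \tag{12}$$

The proof is in Appendix B.

An ordinary power iteration on $\boldsymbol\Delta$ may concentrate on a few nodes. Scaling it back into the cube then buries the other nodes in noise. Algorithm 1 instead damps each coordinate separately, so the operator changes at every step, and products of different operators can cancel. The key observation is that they cannot cancel when the damping only increases.

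**Lemma 3.** *Let $\theta\boldsymbol I\preceq\boldsymbol D_0\preceq\dots\preceq\boldsymbol D_T$ be diagonal. Let $\boldsymbol\Delta$ have antisymmetric part $\boldsymbol E$ with $\|\boldsymbol D_0^{-1/2}\boldsymbol E\boldsymbol D_0^{-1/2}\|\le\gamma$. If every row of*
$$\boldsymbol\Pi:=\boldsymbol D_T^{-1}\boldsymbol\Delta\,\boldsymbol D_{T-1}^{-1}\boldsymbol\Delta\cdots\boldsymbol D_1^{-1}\boldsymbol\Delta$$
*has Euclidean norm at most one, then*
$$\rho:=\|\boldsymbol D_T^{-1/2}\boldsymbol\Delta\boldsymbol D_T^{-1/2}\|\le\Big(\frac{\mathrm{Tr}\,\boldsymbol D_T}\theta\Big)^{1/(2T)}+2\gamma T,\qquad\|\boldsymbol\Delta\|_\square\le\frac{\rho\,\mathrm{Tr}\,\boldsymbol D_T}N .$$

*Proof.* The second bound holds because $\|\boldsymbol D_T^{1/2}\boldsymbol x\|^2\le\mathrm{Tr}\,\boldsymbol D_T$ on the cube. For the first, we may assume $\rho>2\gamma T$.

Choose $\boldsymbol w_T$ with $\|\boldsymbol D_T^{1/2}\boldsymbol w_T\|=1$ and $\|\boldsymbol D_T^{-1/2}\boldsymbol\Delta^\top\boldsymbol w_T\|=\rho$. Run the iteration backwards:
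$$\boldsymbol w_{k-1}:=\boldsymbol D_{k-1}^{-1}\boldsymbol\Delta^\top\boldsymbol w_k,\qquad\alpha_k:=\|\boldsymbol D_k^{1/2}\boldsymbol w_k\| .$$
Then $\alpha_T=1$, and $\alpha_{T-1}\ge\rho$ since $\boldsymbol D_{T-1}\preceq\boldsymbol D_T$. For $1\le k<T$, the identity $\boldsymbol\Delta=\boldsymbol\Delta^\top+2\boldsymbol E$ gives
$$\alpha_k^2=\boldsymbol w_{k+1}^\top\boldsymbol\Delta\boldsymbol w_k=\boldsymbol w_{k+1}^\top\boldsymbol D_{k-1}\boldsymbol w_{k-1}+2\boldsymbol w_{k+1}^\top\boldsymbol E\boldsymbol w_k\le\alpha_{k+1}\alpha_{k-1}+2\gamma\alpha_{k+1}\alpha_k .$$
The inequality uses Cauchy–Schwarz and the monotonicity of the $\boldsymbol D_k$. By downward induction, all $\alpha_k$ are positive and $\alpha_{k-1}/\alpha_k\ge\rho-2\gamma(T-k)$. Hence $\alpha_0\ge(\rho-2\gamma T)^T$.

On the other hand, $\boldsymbol D_0\boldsymbol w_0=\boldsymbol\Pi^\top\boldsymbol D_T\boldsymbol w_T$. The bound on the rows of $\boldsymbol\Pi$ yields
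$$\sqrt\theta\,\alpha_0\le\|\boldsymbol D_0\boldsymbol w_0\|\le\|\boldsymbol D_T\boldsymbol w_T\|_1\le\sqrt{\mathrm{Tr}\,\boldsymbol D_T}.$$
Comparing the two bounds on $\alpha_0$ proves the lemma. ∎

### C. Step 3: Concluding the Proofs

**Proof of Proposition 1.** Let $R_0:=\lfloor12\Lambda^2\theta^{-2}\log N\rfloor$, and follow the algorithm until it stops or has restarted $R_0+1$ times. The number of queries made is at most
$$Q:=2P+(R_0+1)(\lceil\Lambda^2\rceil T^2+2)=\tilde{\mathcal O}(\eta^{-2}+d/\eta).$$

*A good event.* Condition on the history before stage $k$ of some pass. Its chains are independent centered Gaussian processes. Let $s_{k,i}$ be the standard deviation of $[\boldsymbol r_k]_i$, which is determined by $\boldsymbol\Delta,\boldsymbol D_1,\dots,\boldsymbol D_{k-1}$. Since $\mathbb E|[\boldsymbol r_k]_i|>0.79\,s_{k,i}$, Gaussian concentration shows that the average of $|[\boldsymbol r_k]_i|$ is at least $s_{k,i}/2$, except with probability $e^{-\Lambda^2/25}$. In that case line 3(c), if reached, ensures
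$$[\boldsymbol D_k]_{ii}\ge s_{k,i}. \tag{13}$$
If (13) held in the earlier stages of the pass, every coordinate of $\boldsymbol v_0,\dots,\boldsymbol v_{k-1}$ has variance at most one. It then exceeds $\Lambda$ in magnitude with probability at most $2e^{-\Lambda^2/2}$. The same tail bound applies to the pre-processing queries and to each coordinate of $\boldsymbol\xi$.

By a union bound, outside an event of probability $CN(N+Q)e^{-c\Lambda^2}$, relations (12) and (13) hold throughout, and all queries and all vectors $\boldsymbol\xi$ have entries bounded by $\Lambda$. As $Q$ is polynomial in $N,\Lambda,1/\eta$, this probability is at most $\delta$ for large $C_0$. We work on the good event from now on. In particular, the true rows are always feasible in (6).

*Accuracy.* Suppose a pass completes all $T$ stages. Each stage adds at most $2\theta N$ to the trace, so $\mathrm{Tr}\,\boldsymbol D_T\le4\theta NT$.

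For fixed scalings, the vector $\boldsymbol r_T$ of a fresh chain equals $\boldsymbol D_T\boldsymbol\Pi\boldsymbol v_0$ plus noise independent of $\boldsymbol v_0$. So row $i$ of $\boldsymbol D_T\boldsymbol\Pi$ has norm at most $s_{T,i}$, and by (13) Lemma 3 applies. Since $4^T\ge4NT$, we obtain $\rho\le2.1$ and
$$\|\boldsymbol\Delta\|_\square\le8.4\,\theta T\le\eta .$$

*Progress at a restart.* Write $\boldsymbol v=\boldsymbol v_{k-1}$ and $\boldsymbol y=\mathrm{sign}(\boldsymbol r_k)$ for the offending chain. As $\tau\Lambda\le\theta/20$, we have $\boldsymbol y^\top\boldsymbol\Delta\boldsymbol v\ge0.95\,\theta N$. By (12),
$$|\boldsymbol y^\top\boldsymbol E\boldsymbol v|\le\gamma\Lambda\,\mathrm{Tr}\,\boldsymbol D_0\le0.05\,\theta N .$$
Since $\boldsymbol\Delta-\boldsymbol E$ is the symmetric part of $\boldsymbol M-\hat{\boldsymbol M}$, it follows that
$$\boldsymbol y^\top(\boldsymbol M-\hat{\boldsymbol M})\boldsymbol v+\boldsymbol v^\top(\boldsymbol M-\hat{\boldsymbol M})\boldsymbol y\ge1.8\,\theta N .$$
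Hence some $\boldsymbol z\in\{\boldsymbol v,\Lambda\boldsymbol y\}$ has $\|(\boldsymbol M-\hat{\boldsymbol M})\boldsymbol z\|_1\ge0.9\,\theta N$. This vector enters $\mathcal D$, so the next fit $\hat{\boldsymbol M}'$ has $\|(\boldsymbol M-\hat{\boldsymbol M}')\boldsymbol z\|_\infty\le2\tau\Lambda\le0.1\,\theta$. Using $\|\boldsymbol z\|_\infty\le\Lambda$,
$$\sum_i\|\hat{\boldsymbol m}_i'-\hat{\boldsymbol m}_i\|_1\ge0.8\,\theta N/\Lambda. \tag{14}$$

*Number of restarts.* For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [19]. The feasible sets in (6) are convex and shrinking, so
$$\|\hat{\boldsymbol m}_i'\|_q^2\ge\|\hat{\boldsymbol m}_i\|_q^2+(q-1)\|\hat{\boldsymbol m}_i'-\hat{\boldsymbol m}_i\|_q^2 .$$
The norms of the fitted rows never exceed $\|\boldsymbol m_i\|_1$. By telescoping and Cauchy–Schwarz, the total $\ell_1$ movement of row $i$ over $R$ restarts is at most $e\sqrt{R\log N}\,\|\boldsymbol m_i\|_1$. Now (5) implies $\sum_i\|\boldsymbol m_i\|_1\le N$, so (14) gives
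$$0.8\,R\theta/\Lambda\le e\sqrt{R\log N}.$$
Thus $R\le R_0$, and the algorithm stops. ∎

**Proof of Theorem 1.** Let $\mathcal G$ be the $n+1$ Chebyshev points of $[-1,1]$, with Lagrange polynomials $\psi_a$, $a\in\mathcal G$. They satisfy $\sum_a|\psi_a(x)|\le L_n$ [20, Theorem 15.2]. Set
$$\eta:=\frac\epsilon{16\,\ell\,(n+1)^2L_n^2}.$$
Apply Proposition 1 to each of the $\ell(n+1)^2$ matrices $\frac12\boldsymbol H^p(a,b)$, $a,b\in\mathcal G$, with failure probability $\delta':=\delta/(3\ell(n+1)^2)$. Answer its queries by Lemma 1 with $\zeta=\delta'/Q$. Abort if a query is too large, a fit is infeasible, or the budget $Q$ is exceeded.

Each simulated run can be coupled to an ideal one so that they differ with probability at most $\delta'$. Hence, with probability at least $1-2\delta/3$, (11) holds for all $a,b\in\mathcal G$. Define
$$\hat\phi_{ij}(x,y):=\sum_{a,b\in\mathcal G}\hat H_{ij}(a,b)\,\psi_a(x)\psi_b(y),$$
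which also extends $\hat{\boldsymbol H}$ to the whole square.

By Assumption 2, $\phi_{ij}$ is within $2\omega_nA_{ij}$ of a polynomial of degree at most $n$. Its interpolation error is therefore at most $2(1+L_n^2)\omega_nA_{ij}\le\epsilon A_{ij}/4$. For $\boldsymbol x,\boldsymbol y$ in the cube, the matrix $[\hat\phi_{ij}(x_i,y_j)-\phi_{ij}(x_i,y_j)]_{ij}$ is the sum of these interpolation errors and
$$\sum_{a,b\in\mathcal G}\mathrm{Diag}(\psi_a(\boldsymbol x))\big(\hat{\boldsymbol H}(a,b)-\boldsymbol H(a,b)\big)\mathrm{Diag}(\psi_b(\boldsymbol y)).$$
Using $\sum_{ij}A_{ij}\le N$ and (11), we obtain
$$\big\|[\hat\phi_{ij}(x_i,y_j)-\phi_{ij}(x_i,y_j)]_{ij}\big\|_\square\le\frac\epsilon4+4\ell\eta(n+1)^2L_n^2=\frac\epsilon2. \tag{15}$$
Taking $\boldsymbol x=a\boldsymbol1$ and $\boldsymbol y=b\boldsymbol1$ proves (8).

Next, average $\tilde{\mathcal O}(1+\sigma^2/\epsilon^2)$ experiments at each target $a\boldsymbol1$, $a\in\mathcal G$. With probability at least $1-\delta/3$, this gives every $\bar g_i(a)$ within $\epsilon/(4L_n)$. The interpolants $\hat g_i$ then have uniform error at most $\frac\epsilon4+\frac\epsilon8\sum_jA_{ij}$, whose average over $i$ is below $\epsilon/2$. Together with (15) at $\boldsymbol y=\boldsymbol x$, this proves (4) for $\hat F_i=\hat g_i+\sum_j\hat\phi_{ij}$.

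Both $Q$ and $\tau^{-2}$ are $\tilde{\mathcal O}(n^4\kappa)$. By Lemma 1, the number of experiments is $\tilde{\mathcal O}(n^2\cdot n^4\kappa\,(1+\sigma^2n^4\kappa))$, which is within the first bound in (7).

For the second bound, replace Algorithm 1 by $N$ queries with $\tau=\eta/(3\Lambda)$. Use the columns of $\sqrt N$ times the orthogonal discrete cosine matrix, whose entries are then at most $\sqrt2$. Inverting the transform returns $\boldsymbol M$ plus $\tau/\sqrt N$ times a standard Gaussian matrix. With probability at least $1-e^{-\Lambda^2/2}$, this error has spectral norm, and hence cut norm, at most $\tau(2+\Lambda)\le\eta$. The cost is $\tilde{\mathcal O}(n^2N(1+n^4\sigma^2/\epsilon^2))$. ∎

## V. Lower Bounds

This section proves Theorem 2. We take $\boldsymbol F(\boldsymbol x)=\boldsymbol W\boldsymbol x$ with a random $\boldsymbol W$, whose diagonal is absorbed in the $g_i$. For any $\boldsymbol X$ with rows $\boldsymbol x_i^{\rm row}$, testing on random signs and using Khintchine's inequality [21] gives
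$$\|\boldsymbol X\|_\square\ge\frac1{\sqrt2N}\sum_i\|\boldsymbol x_i^{\rm row}\|. \tag{16}$$

Suppose $\boldsymbol W$ satisfies the assumptions with probability at least $0.99$. Let $\boldsymbol W'$ be a conditionally independent draw from the posterior, given the data and the procedure's randomness. Each of $\boldsymbol W,\boldsymbol W'$ is within $\epsilon$ of the output, in the sense of (4), with probability at least $0.89$. Hence
$$\Pr\big(\|\boldsymbol W-\boldsymbol W'\|_\square>2\epsilon\big)\le0.22. \tag{17}$$
For parts (a)–(c), we show that a smaller $K$ contradicts (17).

### A. The Cost of Accuracy

Let $\boldsymbol W$ depend linearly on $\boldsymbol g\sim\mathcal N(\boldsymbol0,\boldsymbol I_m)$, so that experiment $k$ returns $\boldsymbol\Phi_k\boldsymbol g+\sigma\boldsymbol\xi$. Targets depend only on earlier data and independent randomness. The posterior is therefore Gaussian with covariance
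$$\boldsymbol\Sigma=\Big(\boldsymbol I+\sigma^{-2}\sum_k\boldsymbol\Phi_k^\top\boldsymbol\Phi_k\Big)^{-1}.$$
For $\sigma=0$, this is read as the projection onto the common kernel. We have $\mathrm{Tr}\,\boldsymbol\Sigma\ge m/2$ whenever
$$\sum_k\mathrm{rank}\,\boldsymbol\Phi_k\le m/2\qquad\text{or}\qquad\sum_k\|\boldsymbol\Phi_k\|_F^2\le\sigma^2m, \tag{18}$$
in the second case by Jensen's inequality.

Given the data, $\boldsymbol g-\boldsymbol g'\sim\mathcal N(\boldsymbol0,2\boldsymbol\Sigma)$. Under (18), its squared norm has mean at least $m$ and variance at most $8m$. For $m\ge320$, Chebyshev's inequality gives
$$\Pr\big(\|\boldsymbol g-\boldsymbol g'\|^2\ge m/2\big)\ge0.9. \tag{19}$$

*Proof of (a).* Let $r$ be the largest even integer not exceeding $\min\{N-1,10^{-6}\epsilon^{-2}\}$, and fix an $r$-regular graph. On its $m=Nr/2$ edges put $W_{ij}=W_{ji}=tg_{\{i,j\}}$, with $t=100\epsilon/\sqrt r$. The expected mean square strength is at most $t^2r^2\le0.01$, so Assumption 1 holds with probability at least $0.99$.

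Here $\mathrm{rank}\,\boldsymbol\Phi_k\le N$ and $\|\boldsymbol\Phi_k\|_F^2\le2t^2m$. Thus (18) holds if $K\le\max\{r/4,\sigma^2/(2t^2)\}$. Assume this, and let $\rho_i$ be the norm of row $i$ of $(\boldsymbol W-\boldsymbol W')/t$. Then $\mathbb E\rho_i^4\le12r^2$. By (19) and Markov's inequality, with probability at least $0.8$ we have $\sum\rho_i^2\ge Nr/2$ and $\sum\rho_i^4\le120Nr^2$. Hölder's inequality then yields
$$\sum_i\rho_i\ge\frac{(\sum\rho_i^2)^{3/2}}{(\sum\rho_i^4)^{1/2}}\ge\frac{N\sqrt r}{31}.$$
By (16), $\|\boldsymbol W-\boldsymbol W'\|_\square\ge100\epsilon/(31\sqrt2)>2\epsilon$, contradicting (17). ∎

### B. The Cost of Non-reciprocity

*Proof of (b).* Form disjoint blocks of $d+1$ nodes that cover $m\ge N/2$ nodes. Put $W_{ij}=g_j/(10(d+1))$ when $i,j$ share a block, and zero otherwise. Assumption 3 holds, and Assumption 1 holds with probability at least $0.99$.

The rows within a block coincide, so $\mathrm{rank}\,\boldsymbol\Phi_k\le m/(d+1)$. Thus (18) holds if $K\le(d+1)/2$. The fourth moment argument above, applied to the coordinates of $\boldsymbol g-\boldsymbol g'$, gives $\|\boldsymbol g-\boldsymbol g'\|_1\ge m/31$ with probability at least $0.8$. Taking column sums,
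$$\|\boldsymbol W-\boldsymbol W'\|_\square\ge\frac{\|\boldsymbol g-\boldsymbol g'\|_1}{10N}\ge\frac1{620}>2\epsilon .$$
This contradicts (17). ∎

*Proof of (c).* Assume $\sigma>0$. We hide the sign of each node's influence on a random set of followers. Put $W_{jj}=0$ and $W_{ij}=w\,a_{ij}s_j$ for $i\ne j$, where $w=100\epsilon/d$. The $s_j$ are uniform signs, the $a_{ij}$ are Bernoulli with mean $\mu=d/(4(N-1))$, and all are independent. As $d\ge C\log N$, all row and column sums of $[a_{ij}]$ lie in $[d/8,d/2]$ with probability at least $0.99$. Both assumptions then hold.

Fix $j$ and reveal all other columns. An experiment at any target $\boldsymbol z$ can be simulated from one copy of column $j$ observed in noise $\sigma\boldsymbol\xi$. Multiply the copy by $z_j$, add independent noise of variance $\sigma^2(1-z_j^2)$, and add the known contribution of the other columns.

The mean of $K$ such copies is a sufficient statistic. So the data say no more about $s_j$ than the vector $(\nu s_ja_{ij}+\xi_i)_{i\ne j}$, where $\nu^2=Kw^2/\sigma^2$. For either sign, the $\chi^2$ divergence of this vector from pure noise is
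$$\big(1+\mu^2(e^{\nu^2}-1)\big)^{N-1}-1 .$$
This is at most $0.01$ when $K\le c(\sigma^2/\epsilon^2)\min\{N,d^2\}$. The laws for the two signs are then within total variation distance $0.1$. Every estimator of $s_j$, including the posterior draw $s_j'$, therefore errs with probability at least $0.45$.

It follows that $s_j'\ne s_j$ for at least $N/10$ indices with probability at least $0.35$. When both matrices obey the degree bounds, their column sums at each such index differ by at least $wd/4$. Hence $\|\boldsymbol W-\boldsymbol W'\|_\square\ge wd/40>2\epsilon$ with probability at least $0.33$, contradicting (17). ∎

### C. The Need for Adaptivity

*Proof of (d).* Assume $\sigma>0$, and let $\boldsymbol W_{\boldsymbol s}=(3\epsilon/N)\boldsymbol s\boldsymbol s^\top$ for a uniform sign vector $\boldsymbol s$. A target independent of $\boldsymbol s$ has $\mathbb E\|\boldsymbol W_{\boldsymbol s}\boldsymbol z\|^2\le9\epsilon^2$. The mutual information between $\boldsymbol s$ and the data is thus at most $9K\epsilon^2/(2\sigma^2)$.

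If $|\boldsymbol s^\top\boldsymbol s'|\le N/2$, testing on $\boldsymbol s$ gives $\|\boldsymbol W_{\boldsymbol s}-\boldsymbol W_{\boldsymbol s'}\|_\square\ge9\epsilon/4$. A successful output therefore yields a sign vector $\hat{\boldsymbol s}$ with $|\hat{\boldsymbol s}^\top\boldsymbol s|>N/2$. A guess independent of $\boldsymbol s$ achieves this with probability at most $2e^{-N/8}$. By Fano's inequality, the information must be at least $0.9(N/8-\log2)-\log2$, which proves (d). ∎

## VI. Conclusions

We have determined, up to logarithmic factors, the number of noisy stationary points needed to learn a network with unknown analytic laws uniformly over its states. When experiments are chosen adaptively, density and the lack of a dynamics template cause no polynomial dependence on the network size. Non-reciprocity is the real obstacle. Two questions remain open: the sharp dependence on $d$ at very low noise, and recovery from constant inputs with noisy state sensors.

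## Appendix A: Proof of Lemma 1

Let $V_0,V_1$ be the two classes of nodes defined by bit $p$. For $S\subseteq V_0$, let $\boldsymbol z^S$ equal $b$ on $S$ and $a$ elsewhere. For every $i\in V_1$,
$$F_i(\boldsymbol z^S)=\bar g_i(a)+\sum_{j\in S}H_{ij}(a,b).$$
Given a sign vector $\boldsymbol s$, subtract the outcome for $S=\{j\in V_0:s_j=-1\}$ from that for $S=\{j\in V_0:s_j=1\}$. This gives the coordinates of $\boldsymbol H^p\boldsymbol s$ in $V_1$. Exchanging the classes gives the others. Four experiments thus produce $\boldsymbol H^p\boldsymbol s+\sqrt2\sigma\boldsymbol\xi$.

Signed binary expansion gives sign vectors $\boldsymbol s^{(1)},\dots,\boldsymbol s^{(J)}$ such that $\boldsymbol v':=\Lambda\sum_{j\le J}2^{-j}\boldsymbol s^{(j)}$ satisfies $\|\boldsymbol v-\boldsymbol v'\|_\infty\le\Lambda2^{-J}$. So $4J$ experiments give $\boldsymbol M\boldsymbol v'$ plus isotropic Gaussian noise of known variance at most $\Lambda^2\sigma^2$. Average $\lceil1+\Lambda^2\sigma^2/\tau^2\rceil$ repetitions, and add artificial noise to make the variance exactly $\tau^2$.

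By (5), the total variation distance from the desired law is at most $\|\boldsymbol M(\boldsymbol v-\boldsymbol v')\|/\tau\le\sqrt N\Lambda2^{-J}/\tau$. It suffices to take $J=\lceil\log_2(N\Lambda/(\tau\zeta))\rceil$. ∎

## Appendix B: The Pre-processing and Proof of Lemma 2

**The procedure.** Make $P$ independent standard Gaussian queries, and let $\boldsymbol M^0$ be their fit (6). Make $P$ further such queries $\boldsymbol v^{(k)}$, and form $\boldsymbol y^{(k)}=(\boldsymbol M-\boldsymbol M^0)\boldsymbol v^{(k)}+\tau\boldsymbol\xi$. Define
$$\tilde{\boldsymbol M}=\boldsymbol M^0+\frac1P\sum_k\boldsymbol y^{(k)}(\boldsymbol v^{(k)})^\top,\qquad\pi_i^2=1+\frac1{P\tau^2}\sum_k(y_i^{(k)})^2,\qquad\bar\pi^2=\frac1N\sum_i\pi_i^2 .$$
Let $\tilde{\boldsymbol B}=\frac12(\tilde{\boldsymbol M}-\tilde{\boldsymbol M}^\top)$, and output
$$\hat B_{ij}=\tilde B_{ij}\,\mathbb 1\big(|\tilde B_{ij}|>2\Lambda\tau^2\pi_i\pi_j\big),\qquad[\boldsymbol D_0]_{ii}=\theta(1+\pi_i^2/\bar\pi^2).$$

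**The proof.** The first two claims in (12) hold by construction. For the third, we use [22, Theorem 1]: with probability at least $1-Ce^{-cP}$, a standard Gaussian matrix $\boldsymbol V\in\mathbb R^{P\times N}$ satisfies
$$\frac{\|\boldsymbol V\boldsymbol x\|}{\sqrt P}\ge\frac14\|\boldsymbol x\|-9\sqrt{\frac{\log N}P}\,\|\boldsymbol x\|_1\qquad\text{for all }\boldsymbol x .$$

Except with probability $2NPe^{-\Lambda^2/2}$, the true rows are feasible in the first fit. Then $\boldsymbol x=\boldsymbol m_i-\boldsymbol m_i^0$ has $\|\boldsymbol x\|_1\le(1+e)\|\boldsymbol m_i\|_1$ and $\|\boldsymbol V\boldsymbol x\|_\infty\le2\tau\Lambda$, where the rows of $\boldsymbol V$ are the first $P$ queries. Since $P^{-1/2}=\tau$,
$$s_i:=\big(\|\boldsymbol m_i-\boldsymbol m_i^0\|^2+\tau^2\big)^{1/2}\le C\Lambda\tau(1+\|\boldsymbol m_i\|_1). \tag{20}$$

Condition on $\boldsymbol M^0$. The $y_i^{(k)}$ are independent over $k$ with law $\mathcal N(0,s_i^2)$. The products $y_i^{(k)}v_j^{(k)}$ have mean $M_{ij}-M^0_{ij}$ and subexponential norm at most $Cs_i$. Since $P\ge\Lambda^2$, Bernstein's inequality gives, except with probability $CN^2e^{-c\Lambda^2}$,
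$$\frac{s_i^2}{2\tau^2}\le\pi_i^2\le1+\frac{2s_i^2}{\tau^2},\qquad|\tilde M_{ij}-M_{ij}|\le\Lambda\tau s_i\le2\Lambda\tau^2\pi_i\qquad\text{for all }i,j .$$
By (5) and (20), $\bar\pi^2\le C\Lambda^2$. As $\pi_i\ge1$, we also have $|\tilde B_{ij}-B_{ij}|\le2\Lambda\tau^2\pi_i\pi_j$.

Consequently $\hat B_{ij}=0$ wherever $B_{ij}=0$, and $|E_{ij}|\le4\Lambda\tau^2\pi_i\pi_j$ everywhere. The matrix $\boldsymbol D_0^{-1/2}\boldsymbol E\boldsymbol D_0^{-1/2}$ thus has at most $d$ non-zeros in each row and column, each of magnitude at most $4\Lambda\tau^2\bar\pi^2/\theta$. Its spectral norm is at most $Cd\Lambda^3/(P\theta)$, which is at most $\gamma$ for large $C_1$. ∎

## Appendix C: Proofs of Corollaries 2 and 3

*Corollary 2.* The first claim in (a) follows by testing (8) on indicator vectors. By (16), the row errors have average Euclidean norm at most $\sqrt2\epsilon$. So at most a fraction $2\sqrt2\epsilon/w$ of the rows have error $w/2$ or more, and thresholding is exact on the others.

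In (b), the condition on the Jacobian says that its $\ell_1$ logarithmic norm is at most $-\lambda$. Integrating the Jacobian along the segment from $\hat{\boldsymbol x}$ to $\boldsymbol x$ and using (4) gives
$$\frac{d^+}{dt}\|\boldsymbol x-\hat{\boldsymbol x}\|_1\le-\lambda\|\boldsymbol x-\hat{\boldsymbol x}\|_1+\epsilon N .$$
This implies the claims for both stationary points and trajectories. If some nodes are held fixed, the same argument applies to the remaining coordinates, since principal submatrices inherit the condition. ∎

*Corollary 3.* By strong monotonicity, each constant input $\boldsymbol u$ has a unique, globally attracting stationary point $\boldsymbol x$. Given a target $\boldsymbol z$, start from $\boldsymbol u=\boldsymbol0$ and update $\boldsymbol u\leftarrow\boldsymbol u-\lambda(\boldsymbol x-\boldsymbol z)$ after each experiment. The error $\boldsymbol e:=\boldsymbol u+\boldsymbol F(\boldsymbol z)=\boldsymbol F(\boldsymbol z)-\boldsymbol F(\boldsymbol x)$ obeys
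$$\|\boldsymbol e-\lambda(\boldsymbol x-\boldsymbol z)\|^2\le\|\boldsymbol e\|^2-\lambda^2\|\boldsymbol x-\boldsymbol z\|^2\le(1-\lambda^2/L_F^2)\|\boldsymbol e\|^2 .$$
Initially $\|\boldsymbol e\|\le\sqrt N$. Hence $\mathcal O((L_F/\lambda)^2\log(N/\zeta))$ constant inputs give $\boldsymbol F(\boldsymbol z)$ within Euclidean error $\zeta$.

Add artificial Gaussian noise of level $\sigma'=\kappa^{-1/2}$. This simulates (3), with noise level $\sigma'$, within total variation distance $\zeta/\sigma'$. Now apply Theorem 1 with failure probability $\delta/2$, for which $K=\tilde{\mathcal O}(n^{10}\kappa)$, and take $\zeta=\delta\sigma'/(2K)$. ∎
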